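# Sharp Thresholds and Failure Exponents for Sparse Control of Opinions in Sparse Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an agent who steers DeGroot opinions on an undirected or directed Erdős–Rényi graph with $N$ nodes and edge probability $p$. Each input must be supported in a member of a prescribed family $\mathcal U$ of $s$-element sets that covers the nodes. For every such family, we bound the probability that the network is uncontrollable from above and below, provided that $Np$ is large and that $p$ and $s/N$ are small. When $p\to0$ and $s=o(N)$, the bounds locate a sharp threshold for controllability. If also $Np/\log N\to\infty$, the failure probability is $\exp(-(1+o(1))gNp)$, where $g$ is the size of the smallest set contained in no admissible support. The main ingredient is a large deviation bound for the corank of a sparse random graph. It has the optimal constant in the exponent and holds for all coranks up to a small multiple of $N$.

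**Key words.** Opinion dynamics, sparse controllability, Erdős–Rényi graph, corank, large deviations

## 1. Introduction

Suppose that $N$ people repeatedly average the opinions of their neighbors, while an outside agent shifts a few opinions in each round. The opinion vector evolves as
$$x_t=\bar Ax_{t-1}+u_t,\qquad t=1,2,\dots,\tag{1.1}$$
where $\bar A$ is the row-normalized weighted adjacency matrix of an Erdős–Rényi graph. Each input $u_t$ is supported in some member of a family $\mathcal U$ of $s$-element sets. The system is *controllable* if any initial state can be driven to any final state in finitely many rounds. Let $P_{\rm fail}$ be the probability that it is not.

Joseph, Nettasinghe, Krishnamurthy and Varshney [1] introduced this model and stated lower bounds on $1-P_{\rm fail}$. Their leading terms are $1-C\exp(-c(Np)^{1/32})$ for undirected graphs and $1-\exp(-cNp)$ for directed graphs. Neither exponent involves $s$ or $\mathcal U$. We ask: *how dense must the network be for a given pattern to control it, and how fast does failure become unlikely beyond that density?*

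Call a set *covered* if it lies inside a member of $\mathcal U$. Select each person independently with probability $\tau$, and let $f_{\mathcal U}(\tau)$ be the probability that the selected set is not covered.

**Theorem 1.1 (Summary of the main results).** *Let $p\to0$, $Np\to\infty$ and $s=o(N)$, and let every person belong to some member of $\mathcal U$. For both undirected and directed graphs,*
$$f_{\mathcal U}\big(e^{-(1+o(1))Np}\big)\le P_{\rm fail}\le 2f_{\mathcal U}\big(e^{-(1-o(1))Np}\big).$$

This has three consequences in the stated regime.

- Every pattern has a sharp threshold at mean degree $\log(1/\tau^*)$, where $f_{\mathcal U}(\tau^*)=1/2$.
- If $Np/\log N\to\infty$, then $P_{\rm fail}=\exp(-(1+o(1))gNp)$, where $g$ is the least size of an uncovered set.
- Patterns with equal budgets can have different thresholds. Section 6 gives three with $s=\sqrt N$ whose thresholds are $\frac12\log N$, $\frac34\log N$ and $\log N$.

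The proof reduces all patterns at once to the corank of the adjacency matrix $A$. We then show that
$$\mathbb P\{\operatorname{corank}A\ge k\}\le\binom Nk e^{-(1-\varepsilon)kNp}\tag{1.2}$$
whenever $Np$ is large and $p$ and $k/N$ are small in terms of $\varepsilon$. We work modulo a prime of size $e^{LNp}$ with $L$ large. This makes losses of constant factors in the exponent harmless everywhere except in elementary estimates, such as the count of low-degree nodes, which we carry out precisely.

### 1.1. Practical context

An advertiser who may contact any $s$ customers per round has $g=s+1$. If the same budget is split evenly among $\ell$ regions, then $g=s/\ell+1$. For $\log N\ll Np\ll N$ and $s=o(N)$, the regional quotas therefore multiply the failure exponent by $(s/\ell+1)/(s+1)$, up to a factor $1+o(1)$.

### 1.2. Related work

The algebraic test for sparse controllability is due to Joseph and Murthy [2], and was extended to support patterns in [1]. The typical corank of a sparse random graph is well understood [3, 4, 5, 6]. Those results suffice to locate the threshold for the unconstrained pattern, but they do not give tail bounds such as (1.2).

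For sparse matrices with independent entries, Litvak and Tikhomirov [7] found the asymptotic singularity probability, and Huang [8] treated every fixed corank. Their estimates are finer than (1.2) for fixed $k$, but do not cover growing $k$ or symmetric matrices. For independent entries and fixed $p$, sharp corank exponents are known for fixed $k$ [9] and for $k=o(\sqrt{\log N})$ [10]. For sign matrices, the bound $e^{-cNk}$ holds for all $k$ [11].

For symmetric matrices, Campos, Jenssen, Michelen and Sahasrabudhe [12] proved an exponential singularity bound, and Han [13] treated coranks up to $c\sqrt N$. The closest result to ours is that of Liang, Yu and Yu [14]. For fixed $p$ they obtain $2e^{-c_pNk}$ for all $k$, with an unspecified constant $c_p$. The preprints [15] give sharp singularity rates for symmetric sign matrices with a fixed entry distribution. To our knowledge, a sharp corank exponent for sparse graphs that is uniform in $k$ is new in both graph models, as are the two-sided bounds for arbitrary patterns.

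We use several existing ideas.

- Replacing rows by lazier rows is the method of Kahn, Komlós and Szemerédi [16], as developed by Tao and Vu [17]. It rests on Halász's level-set argument [18]. Maples [19] used it over finite fields, and a version for large corank is the main idea of [11].
- Lemma B.3 is a finite-field variant of the quasicube sumset inequality, and its inductive proof follows the approach of [20].
- Comparison of a symmetric matrix with a bipartite one appears in [12, 14]. Our version, Lemma D.1, retains conditions on the degrees, which we need for the sharp constant.
- Decoupling comes from Costello, Tao and Vu [21]. The row-exposure arguments for vectors of small support are standard; see [5].

**Organization.** Section 2 describes the model, and Section 3 reduces controllability to corank. Sections 4 and 5 state the results for the two graph models. Section 6 evaluates them for three patterns. The longer proofs are in the appendices.

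**Notation.** Logarithms are natural.

| Symbol | Meaning |
|---|---|
| $[N]$ | $\{1,\dots,N\}$ |
| $d$ | $Np$ |
| $M_{I,J}$ | submatrix with rows $I$ and columns $J$ |
| $\operatorname{corank}M$ | dimension of the kernel of a square matrix $M$ |
| $\mathbb E[X;\mathcal E]$ | expectation of $X$ times the indicator of $\mathcal E$ |

## 2. Opinion Dynamics Model

### 2.1. Random graph model

The adjacency matrix $A$ has zero diagonal. In the directed model, its other entries are independent $\mathrm{Ber}(p)$ variables. In the undirected model, this holds above the diagonal and $A$ is symmetric.

As in [1], $\bar A=\Lambda\operatorname{diag}(w)A\operatorname{diag}(w)$. Here $w$ has positive entries, and the invertible diagonal matrix $\Lambda$ normalizes the nonzero rows. Thus a set of rows is linearly independent in $\bar A$ exactly when it is so in $A$.

### 2.2. Sparsity model

Throughout, $1\le s<N$ and $\mathcal U$ is a family of $s$-element subsets of $[N]$ whose union is $[N]$. Let $Q(i,\mathcal U)$ be the number of covered sets of size $i$, which is the counting function of [1]. Then
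$$f_{\mathcal U}(\tau)=1-\sum_{i=0}^sQ(i,\mathcal U)\tau^i(1-\tau)^{N-i}.$$
This function increases strictly from $0$ to $1$. Define $\tau^*$ by $f_{\mathcal U}(\tau^*)=1/2$, and put $d^*=\log(1/\tau^*)$. Let $g\le s+1$ be the least size of an uncovered set.

## 3. From Sparse Controllability to Corank

Theorem 3.1 of [1], with the identity as input matrix and $\bigcup\mathcal U=[N]$, says that (1.1) is controllable if and only if $[\bar A\;\;I_{[N],S}]$ has rank $N$ for some $S\in\mathcal U$. Equivalently,
$$\text{for some }S\in\mathcal U,\text{ the rows of }A\text{ outside }S\text{ are linearly independent.}\tag{3.1}$$

Let $a_k=1-Q(k,\mathcal U)/\binom Nk$ be the probability that a uniform $k$-set is uncovered. Then $0=a_0\le a_1\le\dots\le a_{s+1}=1$. Put $\pi_k=a_k-a_{k-1}\ge0$.

**Proposition 3.1.** *Let $Z$ be the set of zero rows of $A$. In both graph models,*
$$\sum_{k=1}^{s+1}\pi_k\,\mathbb P\{|Z|\ge k\}\le P_{\rm fail}\le\sum_{k=1}^{s+1}\pi_k\,\mathbb P\{\operatorname{corank}A\ge k\}.$$
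*Moreover, $f_{\mathcal U}(\tau)=\sum_{k=1}^{s+1}\pi_k\,\mathbb P\{\mathrm{Bin}(N,\tau)\ge k\}$.*

*Proof.* A random set $R$ with a permutation-invariant law is uniform given its size. It is therefore uncovered with probability $\mathbb Ea_{|R|}=\sum_k\pi_k\mathbb P\{|R|\ge k\}$. This gives the formula for $f_{\mathcal U}$. It also gives the lower bound, since (3.1) forces $Z$ to be covered.

For the upper bound, choose $R$ uniformly among the sets whose complement indexes a basis of the row space of $A$. Its law is permutation invariant, and $|R|=\operatorname{corank}A$. If $R$ is covered, then (3.1) holds. ∎

The required tail bound is our main technical result.

**Theorem 3.2 (Corank of a sparse random graph).** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Let $1/(\delta N)\le p\le\delta$, and let $A$ follow either graph model. Let $F$ be a fixed integer matrix, symmetric in the undirected case. Then, for all $1\le k\le\delta N$,*
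$$\mathbb P\{\operatorname{corank}(A+F)\ge k\}\le\binom Nk e^{-(1-\varepsilon)kNp}.$$

*Proof.* See Appendices B–E. ∎

The constant $1$ in the exponent is optimal, because $k$ given rows of $A$ vanish with probability at least $(1-p)^{kN}$.

## 4. Sparse Controllability in an Undirected Graph

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following holds in the undirected model. Let $\mathcal U$ be as in Section 2.2, with $s\le\delta N$. If $1/(\delta N)\le p\le\delta$, then*
$$f_{\mathcal U}\big(\tfrac14(1-p)^{N-1}\big)\le P_{\rm fail}\le2f_{\mathcal U}\big(e^{-(1-\varepsilon)Np}\big).$$
*The lower bound holds for every $p\in(0,1)$. If $1/(\delta N)\le1-p\le\delta$, the upper bound holds with $1-p$ in place of $p$.*

**Corollary 4.2.** *Let $N\to\infty$, $p\to0$ and $s=o(N)$, and fix $\varepsilon\in(0,1)$.*

*(a) If $Np\ge(1+\varepsilon)d^*$, then $P_{\rm fail}\to0$. If $Np\le(1-\varepsilon)d^*$, then $P_{\rm fail}\to1$.*

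*(b) If $Np/\log N\to\infty$, then $P_{\rm fail}=\exp(-(1+o(1))gNp)$.*

*Proofs.* See Appendix A. ∎

### 4.1. Dependence on parameters

- *Sparsity.* For unconstrained supports, Corollary 4.2(b) gives the exponent $(s+1)Np$, in place of $c(Np)^{1/32}$ in the leading term of [1].
- *Pattern.* The threshold depends on $\mathcal U$ through $\tau^*$. For $\log N\ll Np\ll N$, only the size of the smallest uncovered set affects the leading exponent.
- *Small edge probability.* The undirected bound in [1] is stated for $p\ge1/(N-s)$, but it cannot hold on all of that range. For $s=1$ and $Np=\frac12\log N$, it would imply $P_{\rm fail}\to0$. In fact there are about $\sqrt N$ isolated nodes, and $P_{\rm fail}\to1$. We use only the deterministic criterion of [1].
- *Fixed edge probability.* For fixed $p\in(0,1)$, Proposition 3.1 and [14] give $P_{\rm fail}\le2e^{-c_pgN}$. We do not determine the best $c_p$.

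## 5. Sparse Controllability in a Directed Graph

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following holds in the directed model. Let $\mathcal U$ be as in Section 2.2, with $s\le\delta N$. If $1/(\delta N)\le p\le\delta$, then*
$$f_{\mathcal U}\big((1-p)^{N-1}\big)\le P_{\rm fail}\le2f_{\mathcal U}\big(e^{-(1-\varepsilon)Np}\big).$$
*The last two assertions of Theorem 4.1, and both parts of Corollary 4.2, also hold in this model.*

*Proof.* See Appendix A. ∎

In the regime of Corollary 4.2, the two graph models thus have the same threshold and the same failure exponent to leading order.

## 6. The Three Standard Sparsity Models

We evaluate $d^*$ and $g$ for the patterns of [1], assuming that $s=o(N)$ and that $\ell$ divides $s$ and $N$.

| Pattern | $d^*$, up to $O(1)$ | $g$ |
|---|---|---|
| Unconstrained | $\log(N/s)$ | $s+1$ |
| Piece-wise: $s/\ell$ nodes in each of $\ell$ equal pieces | $\log(N/s)+\dfrac{\log\ell}{s/\ell+1}$ | $s/\ell+1$ |
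| Block: $s/\ell$ of the $N/\ell$ blocks of length $\ell$ | $\log(N/s)+\log\ell$ | $s/\ell+1$ |

The values of $g$ are immediate. For the thresholds we use the following bounds, valid for integers $n\tau\le k\le n$ and $\tau\le1/2$:
$$\Big(\frac{n\tau}{e^2k}\Big)^k\le\binom nk(e^{-2}\tau)^k\le\mathbb P\{\mathrm{Bin}(n,\tau)\ge k\}\le\Big(\frac{en\tau}k\Big)^k.\tag{6.1}$$
For integers $k\le n\tau$, the binomial median bound shows that this probability is at least $1/2$.

In the piece-wise model, $\tau^*$ solves $\mathbb P\{\mathrm{Bin}(N/\ell,\tau^*)\ge g\}=1-2^{-1/\ell}$. Hence $\tau^*\asymp(s/N)\ell^{-1/g}$. The unconstrained model is the case $\ell=1$.

In the block model, the number of blocks met by the random set is $\mathrm{Bin}(N/\ell,1-(1-\tau)^\ell)$. Hence $\ell\tau^*\asymp s/N$.

Taking $s=\ell=\sqrt N$ gives the example in Section 1.

## 7. Conclusion

For sparse networks and sublinear budgets, the threshold for controllability is determined, for every pattern, by the people who listen to nobody. When $Np\gg\log N$, so is the failure exponent. Our results do not give the sharp exponent for $p$ bounded away from zero, and they do not treat budgets above $\delta N$.

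## Appendix A. Proofs of Theorems 4.1 and 5.1 and Corollary 4.2

**Upper bounds.** Put $\tau=e^{-(1-\varepsilon)d}$. By Proposition 3.1, it suffices to prove
$$\mathbb P\{\operatorname{corank}A\ge k\}\le2\,\mathbb P\{\mathrm{Bin}(N,\tau)\ge k\}\qquad(1\le k\le s+1).$$
For $k\le N\tau$, the right side is at least $1$. For $k>N\tau$, combine (6.1) with Theorem 3.2 for $\varepsilon/2$, decreasing $\delta$ as needed. For $p$ near $1$, apply Theorem 3.2 to the complementary graph with $F=I-\mathbf 1\mathbf 1^{\mathsf T}$. The resulting matrix is $-A$.

**Lower bounds.** Put $\tau_0=(1-p)^{N-1}$. In the directed model, $|Z|\sim\mathrm{Bin}(N,\tau_0)$, and Proposition 3.1 finishes the proof.

In the undirected model, start with a pool containing all nodes. In each round, remove a node from the pool and examine its unexamined pairs until an edge appears or none remain. If an edge appears, remove its other endpoint from the pool as well. No node in the pool meets a discovered edge. Each round therefore finds an isolated node with conditional probability at least $\tau_0$. There are at least $\lceil N/2\rceil$ rounds, so $|Z|$ stochastically dominates $\mathrm{Bin}(\lceil N/2\rceil,\tau_0)$.

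For independent standard exponential variables $E_i$, the representation of exponential order statistics gives
$$\mathbb P\{\mathrm{Bin}(n,1-e^{-x})\ge k\}=\mathbb P\Big\{\sum_{i=0}^{k-1}\frac{E_i}{n-i}\le x\Big\}.$$
For $i<k\le N/4$, we have $\lceil N/2\rceil-i\ge(N-i)/4$. Also $1-e^{-x/4}\ge(1-e^{-x})/4$. Hence $\mathbb P\{|Z|\ge k\}\ge\mathbb P\{\mathrm{Bin}(N,\tau_0/4)\ge k\}$ for $k\le N/4$, and Proposition 3.1 applies.

**The corollary.** The median bound gives $\tau^*\le(s+1)/N$, so $d^*\to\infty$. A union of $J$ independent random sets is covered only if each of them is. As in Bollobás and Thomason [22], this yields
$$1-f_{\mathcal U}(J\tau)\le(1-f_{\mathcal U}(\tau))^J\qquad(J\tau\le1).$$
Thus $f_{\mathcal U}(\tau)\to0$ if $\tau/\tau^*\to0$, and $f_{\mathcal U}(\tau)\to1$ if $\tau/\tau^*\to\infty$. Part (a) follows from the theorems with $\varepsilon/3$. Part (b) follows from $\tau^g\le f_{\mathcal U}(\tau)\le(N\tau)^g$. ∎

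## Appendix B. Toolbox for Theorem 3.2

### B.1. Parameters and definitions

We prove the theorem with $7\varepsilon$ in place of $\varepsilon$, assuming $\varepsilon\le1/30$. Put $L=100/\varepsilon$ and $K=9^{60}$. Choose
$$\varepsilon\gg\alpha\gg\zeta\gg\beta\gg\eta\gg\delta>0,$$
meaning that each constant is sufficiently small in terms of the earlier ones. Recall that $d\ge1/\delta$ and $p\le\delta$. Set
$$r=\lceil\alpha d\rceil,\quad T=\lfloor\alpha d/24\rfloor,\quad t=\lfloor T/(4K)\rfloor,\quad h=\lceil\zeta/p\rceil,\quad k_1=\lceil10h/\varepsilon\rceil.$$

Fix a prime $q\in[e^{Ld},2e^{Ld}]$. From now on, all linear algebra is over $\mathbb F=\mathbb F_q$. Reduction modulo $q$ can only increase the corank. Our choices give
$$dk_1\le12\zeta N/\varepsilon,\qquad k_1\le\eta^3N/2,\qquad p^T\le q^{-10},\qquad\log q\le\eta N.$$
They also give
$$\mathbb P\{\mathrm{Bin}(n,p)\le10r\}\le e^{-np+\varepsilon d}\quad(n\le N),\qquad\binom Nu\le e^{\varepsilon du}\quad(u\ge h/3).\tag{B.1}$$
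The first estimate is Markov's inequality for $(\varepsilon/2)^{\mathrm{Bin}(n,p)}$. The second follows from $eN/u\le3ed/\zeta$.

With $\tau=e^{-(1-6\varepsilon)d}$, it suffices to show that
$$\mathbb P\{\operatorname{corank}(A+F)\ge k\}\le\sum_{l\ge k}\binom Nl\tau^l\qquad(1\le k\le\eta^3N/2).\tag{B.2}$$
Indeed, the sum is at most $\binom Nk\tau^ke^{N\tau}$, which is at most $\binom Nk(e\tau)^k$ if $k\ge N\tau$. If $k<N\tau$, then $\binom Nk\tau^k\ge1$ and there is nothing to prove.

Let $N/5\le m\le N$ and $\omega(x)=e^{2\pi ix/q}$. For $\theta\in\mathbb F^m$, put
$$\phi(\theta)=\Big|\frac1m\sum_{i=1}^m\omega(\theta_i)\Big|^2.$$
Let $Y_a$ be a sum of $a$ independent copies of $e_i-e_{i'}$, where $i,i'$ are independent and uniform in $[m]$. For a subspace $V\subseteq\mathbb F^m$, orthogonality of characters gives
$$\psi_a(V):=\mathbb P\{Y_a\perp V\}=\mathbb E_{\theta\in V}\,\phi(\theta)^a.$$
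This quantity is nonincreasing in both $a$ and $V$. For a vector $v$, write $\psi_a(v)=\psi_a(\mathbb Fv)$.

Let $E_S$ be the space of vectors that are constant outside $S$. The *robust dimension* of $V$ is
$$\operatorname{rdim}V=\min_{|S|\le\beta m}\dim\big(V/(V\cap E_S)\big).$$
It is nondecreasing in $V$. We also use the following terms.

- A vector $v$ is *spread* if $\operatorname{rdim}\mathbb Fv=1$. It is *resonant* if it is spread and $\psi_T(v)\ge q^{-1/20}$.
- A $0/1$ vector is *light* if it has fewer than $r$ ones, and *heavy* otherwise.
- A random vector $X$ is *smooth* if $\mathbb P\{X\perp V\}\le4\psi_T(V)+4q^{-10}$ for every subspace $V$. In particular, $Y_T$ is smooth.

Finally, let $D=\{x\in\mathbb F:\operatorname{Re}\omega(x)\ge1/2\}$, so that $|D|\le q/2$.

### B.2. Two Fourier estimates

**Lemma B.1.** *Let $\xi\sim\mathrm{Ber}(p)^m$ be conditioned to be heavy. Every fixed translate of $\xi$ is smooth.*

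*Proof.* Fix $\theta$, put $x=\max(\phi(\theta),p)^{1/2}$, and write
$$P(y)=\prod_i\big(1-p+py\,\omega(\theta_i)\big)=\sum_wc_wy^w,\qquad G=\sum_{w\ge r}c_w.$$
Before conditioning, $\xi$ is light with probability at most $e^{-d/6}\le1/2$. The conditional Fourier coefficient at $\theta$ therefore has modulus at most $2|G|$. The inequality of arithmetic and geometric means gives
$$|P(y)|^2\le\big((1-p)^2+2p(1-p)|y|x+p^2|y|^2\big)^m.$$

Suppose $x\le e^{-1/\alpha}$. On $|y|=1/x$, we have $|P(y)|\le(1+p)^{m/2}\le e^{d/2}$. Cauchy's estimate gives $|c_w|\le e^{d/2}x^w$. Hence $|G|\le2e^{d/2}x^r\le2x^{r/2}$.

Suppose $x>e^{-1/\alpha}$. Convexity gives $1-x\ge\frac\alpha2\log(1/x)$, and so
$$|G|\le|P(1)|+e^{-d/6}\le2e^{-d(1-x)/6}\le2x^{\alpha d/12}.$$

In both cases $2|G|\le4x^{2T}\le4\phi(\theta)^T+4q^{-10}$. Translation does not change the modulus of a Fourier coefficient. Averaging over $\theta\in V$ proves the lemma. ∎

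**Lemma B.2.** *Let $W\subseteq\mathbb F^m$ be a subspace.*

*(a) If $\operatorname{codim}W\le\beta m$, then $\psi_t(W)\le q^{-10}$.*

*(b) If $\operatorname{codim}W\le m/4$, then $\psi_{2t}(W)\le4^{-t}\psi_t(W)+q^{-11}$.*

*Proof.* If $\operatorname{codim}W\le\gamma m$, a uniform $\theta\in W$ has at least $(1-\gamma)m$ independent uniform coordinates. Hoeffding's inequality, applied to real and imaginary parts, gives
$$\mathbb P\{\phi(\theta)>4\gamma^2\}\le4e^{-\gamma^2m/4}.$$
For $\gamma=\beta$ and for $\gamma=1/4$, this is at most $q^{-11}$. Both claims follow, using $(2\beta)^{2t}\le q^{-11}$ for (a). ∎

### B.3. Comparison with a shorter walk

**Lemma B.3.** *Let $I\subseteq[k]$, and let $A,B,U\subseteq\mathbb F^k$ be nonempty. Suppose that every vector in $A\cup B$ has its coordinates indexed by $I$ in $D$. If $a\ge0$ is an integer and $|U|>2^{|I|}q^{k-|I|+a-1}$, then*
$$|A+B+U|\ge2^a\sqrt{|A||B|}.$$

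*Proof.* We use induction on $k$. The case $a=0$ is trivial, and it is the only case when $k=0$. Otherwise, slice the sets by their first coordinate. Put $f(x)=|A_x|$, $f'(y)=|B_y|$ and
$$H(w)=\max_{x+y=w}\sqrt{f(x)f'(y)}.$$
We claim that $\sum_wH(w)\ge\sqrt{|A||B|}$. If $1\in I$ and $u\ne u'$, we also claim that
$$\sum_w\max\{H(w-u),H(w-u')\}\ge2\sqrt{|A||B|}.\tag{B.3}$$

By homogeneity, we may check these claims after scaling $f$ and $f'$ to have maximum $1$. For $0<z<1$, we have $\{H>z\}\supseteq\{f>z\}+\{f'>z\}$. This sumset has at least the average of the sizes of its two summands. If $1\in I$, both summands lie in $D$. Two applications of the Cauchy–Davenport inequality then show that adding $\{u,u'\}$ produces at least $|\{f>z\}|+|\{f'>z\}|$ elements. Integrating over $z$ and using $\sum f+\sum f'\ge2(\sum f\sum f')^{1/2}$ proves both claims.

If $1\notin I$, some slice $U_u$ has size at least $|U|/q$, and it satisfies the induction hypothesis with the same $a$. So does a slice of size at least $|U|/2$ when $1\in I$. In either case, slice $w+u$ of $A+B+U$ has size at least $2^aH(w)$, which suffices.

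In the remaining case, $1\in I$ and two slices $U_u,U_{u'}$ have size at least $|U|/(2q)$. Both satisfy the hypothesis with $a-1$, and (B.3) completes the induction. ∎

**Lemma B.4.** *If $\operatorname{rdim}V\ge j\ge1$, then*
$$\psi_T(V)\le q^{-j/4}+\big(e^{-15j}+e^{-8\beta^2d}\big)\psi_{2t}(V).$$

*Proof.* Put
$$\lambda(\theta)=1-\phi(\theta)=\frac1{2m^2}\sum_{i,i'}|1-\omega(\theta_i-\theta_{i'})|^2.$$
Let $V_x=\{\theta\in V:\lambda(\theta)\le x\}$ and $\mu(x)=|V_x|/|V|$. Since $\sqrt\lambda$ is subadditive, $V_x+V_x+V_x\subseteq V_{9x}$. We first show that
$$x\le\beta/2000\ \text{ and }\ \mu(x)\ge q^{-j/4}\quad\Longrightarrow\quad\mu(9x)\ge e^{j/4}\mu(x).\tag{B.4}$$

Let $\theta$ be uniform in $V_x$. For some $i'$, the average over $i$ of $\mathbb P\{\theta_i-\theta_{i'}\notin D\}$ is at most $2x$. The set $S$ of indices $i$ for which this probability exceeds $10^{-3}$ has size at most $\beta m$, and $i'\notin S$.

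The forms $\theta_i-\theta_{i'}$ with $i\notin S$ have common kernel $V\cap E_S$ on $V$. Hence $j$ of them are independent. Use these as the first $j$ coordinates of $V\cong\mathbb F^k$, and let $J\subseteq[j]$ record which of them lie outside $D$.

Subadditivity of entropy bounds the entropy of $J$ by $0.008j$. Also $\mathbb E|J|\le0.001j$. Some value $J_0$ therefore satisfies
$$-\log\mathbb P\{J=J_0\}+|J_0|\le j/100.$$
Apply Lemma B.3 with $A=B=\{\theta\in V_x:J=J_0\}$, $U=V_x$, $I=[j]\setminus J_0$ and $a=\lceil j/2\rceil$. Its hypothesis holds because $2^jq^{k-0.49j}<q^{k-j/4}$. We obtain $\mu(9x)\ge2^{j/2}e^{-j/100}\mu(x)$, which proves (B.4).

Put $x_1=\beta/(2000K)$. Sixty iterations of (B.4) give $\mu(x)\le q^{-j/4}+e^{-15j}\mu(Kx)$ for $x\le x_1$. Now let $\theta$ be uniform in $V$. Then
$$\mathbb E[\phi^T;\lambda\le x_1]\le\int_0^\infty Te^{-Tx}\mu(\min(x,x_1))\,dx\le q^{-j/4}+e^{-15j}\,\mathbb E[e^{-T\lambda/K};\lambda\le Kx_1].$$
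The last expectation is at most $\psi_{2t}(V)$, since $e^{-2\lambda}\le1-\lambda$ for $\lambda\le1/2$. Finally,
$$\mathbb E[\phi^T;\lambda>x_1]\le e^{-x_1T/2}\psi_{2t}(V)\le e^{-8\beta^2d}\psi_{2t}(V).\qquad∎$$

### B.4. Replacing rows

**Proposition B.5.** *Let $M$ have $m$ columns and $m'\le2m$ independent smooth rows. For integers $u,j\ge1$, put $\rho=q^{-\min(j,40)/4}$. Then*
$$\mathbb P\{\operatorname{rank}M\le m'-u,\ \operatorname{rdim}\ker M\ge j\}\le\binom{m'}u(12\rho)^u+e^{-jm}+e^{-\beta^2dm}.$$

*Proof.* On this event, some $u$ rows can be deleted without changing the kernel $V$. Condition on the other rows. If $\psi_T(V)\le2\rho$, each deleted row is orthogonal to $V$ with probability at most $12\rho$. This gives the first term.

It remains to treat kernels with $\operatorname{rdim}V\ge j$ and $\psi_T(V)>2\rho$. Put $\kappa=e^{-15j}+e^{-8\beta^2d}$. For such $V$, Lemma B.4 shows that every row $X_i$ satisfies
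$$\mathbb P\{X_i\perp V\}\le6\psi_T(V)\le12\kappa\,\psi_{2t}(V).\tag{B.5}$$

We use the following replacement bound. Suppose that $a,w,\gamma$ are fixed and that every $V$ in a family $\mathcal V$ satisfies:

1. $\mathbb P\{X_i\perp V\}\le\gamma\psi_a(V)$ for all $i$;
2. $\psi_a(W)\le\psi_a(V)/2$ whenever $W\supseteq V$ and $\operatorname{codim}W<w$.

Then
$$\mathbb P\{\ker M\in\mathcal V\}\le4^m(2\gamma)^w.\tag{B.6}$$

To prove this, take $w$ independent copies of $Y_a$, independent of $M$. By condition 2, they are linearly independent and orthogonal to $V$ with probability at least $(\psi_a(V)/2)^w$. If also $\ker M=V$, they can replace some set $R$ of $w$ rows without changing the row space. Write $M^R$ for the matrix after replacement. The removed rows are independent of $M^R$, so
$$\mathbb P\{\ker M=V\}\,(\psi_a(V)/2)^w\le\sum_{|R|=w}\mathbb P\{\ker M^R=V\}\,(\gamma\psi_a(V))^w.$$
Cancel $\psi_a(V)^w$ and sum over $V$. There are at most $4^m$ sets $R$, which proves (B.6).

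We divide the remaining kernels into two families.

If $\psi_{2t}(V)\ge2^{-t}\psi_t(V)$, take $a=2t$, $w=\lceil m/4\rceil$ and $\gamma=12\kappa$. Lemma B.2(b) gives condition 2, because
$$\psi_{2t}(W)\le2^{-t}\psi_{2t}(V)+q^{-11}\le\psi_{2t}(V)/2.$$

Otherwise, take $a=t$, $w=\lceil\beta m\rceil$ and $\gamma=6\cdot2^{-t}$. Condition 1 follows from (B.5) and $\psi_T\le\psi_{2t}$. Condition 2 follows from Lemma B.2(a).

The two families together contribute at most
$$4^m(24\kappa)^{m/4}+4^m(12\cdot2^{-t})^{\beta m}\le e^{-jm}+e^{-\beta^2dm}.\qquad∎$$

### B.5. Nearly constant vectors

Let $0.9N\le n\le N$. Call $v\in\mathbb F^n$ *short* if it has fewer than $\varepsilon/p$ nonzero entries. Call it *flat* if it is constant outside a set of size at most $\sqrt\beta\,n$.

**Lemma B.6.** *Let $A$ follow either graph model on $n$ nodes, and let $M=A+F$ with $F$ fixed. With probability at least $1-e^{-\varepsilon N/300}$, the vector $Mv$ has more than $\varepsilon N/60$ nonzero entries for every flat $v$ that is not short.*

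*Proof.* Consider a linear form in independent $\mathrm{Ber}(p)$ variables with $l\ge\varepsilon/p$ nonzero coefficients. By Fourier inversion and Hölder's inequality, it takes any given value with probability at most
$$\mathbb E_{c\in\mathbb F}|1-p+p\omega(c)|^l\le\tfrac12+\tfrac12e^{-\varepsilon/4}\le1-\varepsilon/10.\tag{B.7}$$
Here we separated the cases $c\in D$ and $c\notin D$.

Fix $S$ of size $\lfloor\sqrt\beta\,n\rfloor$, and fix one set $R\subseteq[n]\setminus S$ of size $\lfloor n/2\rfloor$. After conditioning on $A_{R,R}$, the rows in $R$ are independent. Every vector in $E_S$ that is not short has at least $\varepsilon/p$ nonzero entries outside $R$.

Suppose that $v\in E_S$ violates the conclusion. Among the rows in $R$ that annihilate $v$, some set $R_0$ of at most $|S|+1$ rows has the same common kernel in $E_S$.

For each fixed $R_0$, expose its rows. By a fixed rule, choose a vector $v'$ in their kernel in $E_S$ that is not short, if one exists. For the correct $R_0$, at most $\varepsilon N/60$ rows in $R$ fail to annihilate $v'$. At least $N/3$ rows in $R$ remain unexposed, so (B.7) and Chernoff's inequality bound the probability of this by $e^{-\varepsilon N/240}$. A union bound over $S$ and $R_0$ finishes the proof, since $\beta\ll\varepsilon$. ∎

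## Appendix C. Matrices with Independent Entries

Let $B$ be an $m\times m$ matrix of independent $\mathrm{Ber}(p)$ entries, where $N/5\le m\le N$. Let $b(B)$ be the larger of its numbers of light rows and light columns.

Call $B$ *well filled* if every square submatrix of order at least $\eta m$ has at least $p\eta^2m^2/2$ ones. Let $\mathcal G_b$ be the set of well-filled matrices with $b(B)\le b$. This set is invariant under transposition. By (B.1) and Chernoff's inequality, for integers $b\ge h$,
$$\mathbb P\{b(B)\ge b\}\le2e^{-(pm-2\varepsilon d)b},\qquad\mathbb P\{B\text{ is not well filled}\}\le4^me^{-p\eta^2m^2/8}\le e^{-\eta^3dN}.\tag{C.1}$$

**Proposition C.1.** *Let $M=B+F$, where $F$ is any fixed matrix over $\mathbb F$.*

*(a) For integers $h\le u\le\eta m$, we have $\mathbb P\{\operatorname{corank}M\ge b(B)+u\}\le q^{-9u}$.*

*(b) For integers $b\ge0$, we have $\mathbb E[q^{4\operatorname{corank}M};B\in\mathcal G_b]\le2q^{4(b+h)}$.*

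*(c) The probability that $b(B)\le20k_1$ and $\ker M$ contains a resonant vector is at most $2e^{-m/20}$.*

*Proof.* (a) First suppose that $\operatorname{rdim}\ker M\ge u/2$. Condition on the set of light rows of $B$, and delete these rows from $M$. The remaining $m'$ rows are independent and smooth by Lemma B.1. On the event in question, their rank is at most $m'-u$, and their kernel contains $\ker M$. Proposition B.5, with $j=\lceil u/2\rceil\ge40$, bounds this case by
$$(12e^{\varepsilon d}q^{-10})^u+e^{-um/2}+e^{-\beta^2dm}\le\tfrac12q^{-9u}.$$

Otherwise, $\dim(\ker M\cap E_S)>b(B)+u/2$ for some $|S|\le\beta m$. Require the constant outside $S$ to be zero, and likewise the coordinates at light columns. This leaves dimension at least $u'=\lceil u/3\rceil$. Hence $u'$ columns of $M$, all heavy in $B$, lie in the span of at most $\beta m$ other columns.

We use a weighted form of Odlyzko's argument [23]. A vector in a fixed affine space of dimension $l\le\beta m$ is determined by a suitable set of $l$ coordinates. A Bernoulli vector is therefore heavy and in that space with probability at most
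$$\sum_{J\subseteq[l]}p^{\max(|J|,r)}\le\beta^r(1+p/\beta)^l\le\beta^re^d.$$
There are at most $(e/\beta)^{\beta m}\le e^{\zeta N}\le e^{du}$ choices for the spanning columns, and at most $e^{du}$ choices for the $u'$ dependent columns. This case thus has probability at most $e^{3du}\beta^{ru/3}\le\frac12q^{-9u}$.

(b) Coranks at most $b+h$ contribute at most $q^{4(b+h)}$. By (a), coranks $b+u$ with $h<u\le\eta m$ contribute at most $\sum_uq^{4b-5u}\le q^{4b}$.

For larger coranks, fix the position of an invertible submatrix of order $\operatorname{rank}M$. There are at most $4^m$ choices. Its Schur complement vanishes, so the complementary block of $B$ is determined by the entries outside that block. If $B$ is well filled, the prescribed block has at least $p\eta^2m^2/2$ ones. The contribution is at most
$$q^{4m}\,4^m\,p^{p\eta^2m^2/2}\le1,$$
because $\log(1/p)\gg L/\eta^2$. Adding the three contributions proves (b).

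(c) Let $P$ be the probability in question, and put $u=\lceil m/(2\log q)\rceil\ge20k_1$. Delete the light rows and append $2u$ independent copies of $Y_T$. A resonant kernel vector is orthogonal to all the appended rows with probability at least $q^{-u/10}$.

If that happens, the new matrix has between $m+u$ and $2m$ rows, rank at most $m$, and a kernel of robust dimension at least $1$. Conditionally on the set of deleted rows, Proposition B.5 applies with $j=1$. Therefore
$$Pq^{-u/10}\le\big(48e\,q^{-1/4}\log q\big)^u+2e^{-m}\le q^{-u/5}+2e^{-m}.$$
Since $e^{m/2}\le q^u\le e^m$, the claim follows. ∎

## Appendix D. Proof of Theorem 3.2 for Undirected Graphs

The proof has three steps. We first transfer Proposition C.1 to symmetric matrices. The transferred moment bound then handles $k\ge k_1$, and decoupling handles $k<k_1$.

### D.1. Transfer to symmetric matrices

Let $A$ be an undirected Erdős–Rényi adjacency matrix on $n\in[0.9N,N]$ nodes. Let $M=A+F$ with $F$ fixed and symmetric, and put $m=\lfloor n/4\rfloor$.

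A *frame* is a tuple $(P_1,P_2,P_3,P_4)$ of disjoint $m$-subsets of $[n]$, called its parts. Let $\mathcal H_b$ be the event that $A_{P_i,P_j}\in\mathcal G_b$ for $ij=12,34,13,24$.

**Lemma D.1.** *The following hold for every fixed frame.*

*(a) For integers $b\ge0$, we have $\mathbb E[q^{\operatorname{corank}M};\mathcal H_b]\le2q^{4(b+h)+3}$.*

*(b) Fix $z\in\mathbb F^n$. The probability that $\mathcal H_{20k_1}$ holds and some solution of $Mv=z$ is resonant on a part is at most $e^{-m/50}$.*

*Proof.* Write $M=X_1+X_2+R$. Here $X_1$ consists of blocks $12,34$ of $A$ and their transposes, and $X_2$ consists of blocks $13,24$ and their transposes. The three summands are independent. Call $X_i$ *good* if its two blocks lie in $\mathcal G_b$.

Put $f_{i,v}(y)=\mathbb P\{X_iv=y,\ X_i\text{ good}\}$, and let $\tilde X_i$ be an independent copy of $X_i$. Then
$$\begin{aligned}\mathbb P\{Mv=z,\ \mathcal H_b\}&=\mathbb E_R\sum_yf_{1,v}(y)f_{2,v}(z-Rv-y)\\&\le\frac12\sum_{i=1}^2\sum_yf_{i,v}(y)^2\\&\le\frac12\sum_{i=1}^2\mathbb P\{(X_i-\tilde X_i)v=0,\ X_i\text{ good}\}.\end{aligned}$$

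Given $\tilde X_i$, the two blocks of $X_i-\tilde X_i$ are independent matrices of the form treated in Proposition C.1. If their coranks are $c_1$ and $c_2$, then $\mathcal K_i=\ker(X_i-\tilde X_i)$ has size at most $q^{2c_1+2c_2+3}$. Proposition C.1(b) gives
$$\mathbb E[|\mathcal K_i|^2;X_i\text{ good}]^{1/2}\le2q^{4(b+h)+3}.$$
For any $\mathcal R\subseteq\mathbb F^n$, the Cauchy–Schwarz inequality now yields
$$\sum_{v\in\mathcal R}\mathbb P\{Mv=z,\ \mathcal H_b\}\le2q^{4(b+h)+3}\max_i\mathbb P\{\mathcal K_i\cap\mathcal R\ne\emptyset,\ X_i\text{ good}\}^{1/2}.$$

Taking $z=0$ and $\mathcal R=\mathbb F^n$ proves (a).

For (b), take $b=20k_1$, and let $\mathcal R$ consist of the vectors that are resonant on some part. The restriction of a vector in $\mathcal K_i$ to a part lies in the kernel of one of the two blocks or of their transposes. By Proposition C.1(c), the last probability is at most $8e^{-m/20}$. Since $(b+h)\log q=O(L\zeta N/\varepsilon)$ and $\zeta$ is small, (b) follows. ∎

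### D.2. Large corank

Let $n=N$ and $k_1\le k\le\eta^3N/2$. Call a node *low* if its degree is at most $10r$. Put $l=\lceil(1-2\varepsilon)k\rceil$. Considering only the edges that leave a given $l$-set, (B.1) gives
$$\mathbb P\{\text{at least }l\text{ low nodes}\}\le\binom Nle^{(-(N-l)p+\varepsilon d)l}\le e^{-(1-5\varepsilon)dk}.$$

Fix a graph with fewer than $l$ low nodes, and choose a uniformly random frame. By Chebyshev's inequality, with probability at least $3/4$ every part contains at most $(1-2\varepsilon)k/4+\varepsilon k/8$ low nodes.

A node that is not low has fewer than $r$ neighbors in a given part with probability at most $e^{-r/4}$, by the hypergeometric Chernoff bound. Moreover, $4Ne^{-r/4}\le\varepsilon k/32$, since $\varepsilon k\ge10\zeta N/d$. With probability at least $3/4$, at most $\varepsilon k/8$ such nodes have fewer than $r$ neighbors in some part.

Thus, for at least half of all frames, each of the four blocks has at most $b=\lfloor(1-\varepsilon)k/4\rfloor$ light rows and at most $b$ light columns. Average over the frame, and apply Lemma D.1(a), Markov's inequality and (C.1). Since $4h+3\le\varepsilon k/2$, we obtain
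$$\mathbb P\{\operatorname{corank}M\ge k\}\le e^{-(1-5\varepsilon)dk}+4q^{4h+3-\varepsilon k}+8e^{-\eta^3dN}\le\tau^k.\tag{D.1}$$

### D.3. Small corank

**Lemma D.2.** *Let $M$ be as in Section D.1, and let $y,z$ be independent copies of $Y_T$ in $\mathbb F^n$. With probability at least $1-e^{-dk_1}$, either $M$ is singular or*
$$\mathbb P_{y,z}\{y^{\mathsf T}M^{-1}z=0\}\le2q^{-1/30}.$$

*Proof.* Let $\mathcal Z$ be the set of possible values of $z$. Each has at most $2T$ nonzero entries, and $|\mathcal Z|\le\binom{n+T}T^2\le e^{m/100}$.

Let $\mathcal E$ be the event that some vector $v$ that is not flat satisfies $Mv\in\mathcal Z$ and $\psi_T(v)\ge q^{-1/30}$. Fix such a vector. For every frame and every $\theta$,
$$\sqrt{\phi(\theta)}\le\max_i\sqrt{\phi(\theta_{P_i})}+3/n.$$
It follows that $\psi_T(v)\le4^T\sum_i\psi_T(v_{P_i})+q^{-10}$. Some part therefore has $\psi_T(v_{P_i})\ge q^{-1/20}$.

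Because $v$ is not flat, there are more than $\sqrt\beta\,n/2$ disjoint pairs of coordinates on which it takes different values. In a random frame, each pair lies in a given part with probability at least $1/20$, and these events are pairwise negatively correlated. By Chebyshev's inequality, with probability at least $1/2$ every part contains more than $\beta m$ of the pairs. Then all four restrictions of $v$ are spread, so one of them is resonant.

Averaging over frames, Lemma D.1(b) and (C.1) give
$$\mathbb P(\mathcal E)\le2\,\mathbb P(\mathcal H_{20k_1}^c)+2|\mathcal Z|e^{-m/50}\le26e^{-2dk_1}.$$
Hence, with probability at least $1-e^{-dk_1}$, the event $\mathcal E$ fails and the conclusion of Lemma B.6 holds. Assume this, and assume that $M$ is invertible.

Let $\mathcal Z_0=\{z\in\mathcal Z:M^{-1}z\text{ is short}\}$. We claim that its span has dimension less than $l=\lceil\varepsilon/p\rceil$. Otherwise, there are $l$ independent short vectors with images in $\mathcal Z$. Some linear combination of them has at least $l$ nonzero entries. The first partial sum of this combination that is not short has fewer than $2\varepsilon/p$ nonzero entries, so it is flat. Its image has at most $2Tl\le\varepsilon N/60$ nonzero entries, contradicting Lemma B.6.

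Lemma B.2(a), applied to $\mathcal Z_0^\perp$, now gives $\mathbb P\{z\in\mathcal Z_0\}\le q^{-10}$. For $z\in\mathcal Z\setminus\mathcal Z_0$, Lemma B.6 shows that $M^{-1}z$ is not flat. Since $\mathcal E$ fails, $\psi_T(M^{-1}z)<q^{-1/30}$. Averaging over $z$ proves the lemma. ∎

Now let $1\le k<k_1$ and $n=N-k$. A symmetric matrix of rank $n$ has an invertible principal submatrix of order $n$. Fix its index set, for which there are $\binom Nk$ choices, and condition on this submatrix $M$ of $A+F$.

If $\operatorname{corank}(A+F)=k$, the Schur complement of $M$ vanishes. Its diagonal entries give $k$ equations
$$(x+f)^{\mathsf T}M^{-1}(x+f)=c,\tag{D.2}$$
one for each remaining node. In each equation $f$ and $c$ are fixed. The $k$ vectors $x\sim\mathrm{Ber}(p)^n$ are independent. We bound the probability of one equation when $M$ satisfies the estimate in Lemma D.2.

The number of ones in $x$ is below $2T$ with probability at most $e^{-(1-2\varepsilon)d}$. It exceeds $n/2$ with probability at most $2^np^{n/2}\le e^{-d}$.

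In the remaining case, list the positions of the ones in random order, and condition on all but the first $2T$. The law of the first $2T$ has density at most $4^T$ with respect to independent uniform indices. At this cost, we may replace $x$ by $x_0+x_1+x_2$, where $x_0$ is fixed and $x_1,x_2$ are independent sums of $T$ independent uniform basis vectors.

Let $x_1',x_2'$ be independent copies of $x_1,x_2$. Two applications of Cauchy–Schwarz, as in [21], bound the fourth power of the probability of (D.2) by the probability that it holds for all four pairs $(x_1,x_2)$, $(x_1',x_2)$, $(x_1,x_2')$ and $(x_1',x_2')$. The alternating sum of these four equations is
$$2(x_1-x_1')^{\mathsf T}M^{-1}(x_2-x_2')=0.$$
The two differences are independent copies of $Y_T$, and $q$ is odd. Thus the original equation holds with probability at most
$$e^{-(1-2\varepsilon)d}+e^{-d}+4^T(2q^{-1/30})^{1/4}\le3e^{-(1-2\varepsilon)d}.$$
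Consequently,
$$\mathbb P\{\operatorname{corank}(A+F)=k\}\le\binom Nk\big(3^ke^{-(1-2\varepsilon)dk}+e^{-dk_1}\big)\le\binom Nk\tau^k.$$
Summing over the coranks below $k_1$ and using (D.1) proves (B.2). ∎

## Appendix E. Proof of Theorem 3.2 for Directed Graphs

Put $M=A+F$ and $m=N$. The matrix $A$ has the law of $B$ conditioned on having zero diagonal. That event has probability at least $e^{-2d}$, so the bounds of Appendix C apply with an extra factor $e^{2d}$.

**Large corank.** Let $k_1\le k\le\eta^3N/2$ and $u=\lceil\varepsilon k\rceil$. If $\operatorname{corank}M\ge k$, then either $b(A)\ge k-u+1$ or $\operatorname{corank}M\ge b(A)+u$. By (C.1) and Proposition C.1(a),
$$\mathbb P\{\operatorname{corank}M\ge k\}\le e^{2d}\big(2e^{-(1-3\varepsilon)dk}+q^{-9\varepsilon k}\big)\le\tau^k.\tag{E.1}$$

**Small corank.** Let $k<k_1$. By Lemma B.6, (C.1) and Proposition C.1(c), outside an event of probability at most $e^{-dk_1}$, every kernel vector $v$ is short or satisfies $\psi_T(v)<q^{-1/20}$. If the corank is at least $k$, some kernel vector $v$ has at least $k$ nonzero entries. We treat the two possibilities for this vector.

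First suppose that $\psi_T(v)<q^{-1/20}$ and that the corank is $l\ge k$. Some $l$ rows can be deleted without changing the kernel. Condition on the other rows, and choose a vector with $\psi_T<q^{-1/20}$ in their kernel. By (B.1) and Lemma B.1, each deleted row annihilates it with probability at most
$$(1-p)^{-1}\big(e^{-(1-\varepsilon)d}+4q^{-1/20}+4q^{-10}\big)\le e^{-(1-4\varepsilon)d}.$$
This case contributes at most $\sum_{l\ge k}\binom Nle^{-(1-4\varepsilon)dl}$.

Next suppose that $v$ has support $S$ of size $l$, where $k\le l<\varepsilon/p$. Fix $S$, expose the rows outside $S$ one at a time, and follow their common kernel in $\mathbb F^S$.

As long as this kernel contains a vector $v'$ with support exactly $S$, the next row lowers its dimension with probability at least $(1-\varepsilon)lp$. Indeed, if the corresponding row of $F$ annihilates $v'$, it suffices that the row of $A$ have exactly one nonzero entry in $S$. Otherwise, it suffices that it have none.

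The dimension can fall at most $l$ times. The probability for this $S$ is therefore at most
$$\mathbb P\{\mathrm{Bin}(N-l,(1-\varepsilon)lp)\le l\}\le\varepsilon^{-l}e^{-(1-\varepsilon)^2lp(N-l)}\le e^{-(1-4\varepsilon)dl}.$$

Combining the two cases gives
$$\mathbb P\{\operatorname{corank}M\ge k\}\le e^{-dk_1}+2\sum_{l\ge k}\binom Nle^{-(1-4\varepsilon)dl}\le\sum_{l\ge k}\binom Nl\tau^l.$$
Together with (E.1), this proves (B.2). ∎
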